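# U-STATISTIC PROCESSES: THE LAW OF THE ITERATED LOGARITHM FOR UNRESTRICTED SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Take $d$ independent i.i.d. samples and a kernel with one argument from each. We give necessary and sufficient conditions for the bounded law of the iterated logarithm when the sample sizes tend to infinity independently. The result holds for every $d$, in every separable Banach space, and for $U$-processes over countable classes with finite envelope. The law holds if and only if $d!$ iterated one-sample laws hold and certain arrays of single terms are bounded. For two samples and a real kernel, this amounts to degeneracy, boundedness of the integral operator and two explicit moment conditions; square integrability is neither necessary nor sufficient. Under these conditions we find the cluster set of the completely degenerate part of the $U$-statistic process. We do the same for real kernels and any $d\ge2$ under a sharp moment condition.

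*AMS subject classifications.* Primary 60F15; secondary 60B12, 62G30.

*Key words and phrases.* Multisample $U$-statistics, $U$-statistic processes, law of the iterated logarithm, Hájek projection.

## 1. Introduction and main results

Consider $d$ independent samples $X^c_1,X^c_2,\dots$, $1\le c\le d$. The $c$th sample is i.i.d. with law $F_c$ on a standard Borel space. Put $X_{\mathbf i}=(X^1_{i_1},\dots,X^d_{i_d})$ and, for a kernel $h$,

$$S_{\mathbf n}(h)=\sum_{\mathbf i\le \mathbf n}h(X_{\mathbf i}),\qquad \mathbf n=(n_1,\dots,n_d).$$

The kernel is *degenerate* if it is integrable and its integral in each single variable vanishes a.e. Such sums make up the error when a $U$-statistic is replaced by its linear part. For real data with empirical d.f.'s $F_{c,n}$ and a real integrable $h$, let

$$R_{\mathbf n}(\mathbf u)=n_1\cdots n_d\int_{\{x\le \mathbf u\}}h(x)\prod_{c=1}^d(F_{c,n_c}-F_c)(dx_c),\qquad \mathbf u\in(-\infty,\infty]^d .$$

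For $d=2$ this is the two-sample $U$-statistic process minus its Hájek projection.

For $h\in\mathcal L_p$, $p\ge2$, Stute (1994) showed that $\mathbb E\sup|R_{nm}|^p=O((nm)^{p/2})$ for all $n$ and $m$. His almost sure bound, $o(n(\ln n)^\delta)$ for $p\delta>1$, is confined to $m=n$. In the one-sample case he points to the law of the iterated logarithm (LIL) as the next step. Sample sizes are seldom tied to each other, however, and in a sequential design they depend on the data. One then needs a bound that is valid for all sizes at once.

With a single sample size, the LIL for degenerate kernels is well understood. Sufficient conditions are due to Dehling, Denker and Philipp (1986) and Arcones and Giné (1995). Giné, Kwapień, Latała and Zinn (2001) found necessary and sufficient conditions for real kernels of order 2. Adamczak and Latała (2008a, b) extended them to all orders and to Hilbert spaces.

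Less is known for unrestricted indices. Wichura (1973) proved the LIL for arrays of independent variables. For $U$-statistics, McConnell (1987) characterized the two-parameter strong law; see also Gadidov (2005). We know of no characterization of the LIL in this setting, even for $d=2$ and real $h$. In this paper we give one for all $d$, with no geometric assumption on the range of $h$.

Unless called real, kernels take values in $\ell^\infty$ and have measurable coordinates. This includes all separable Banach spaces and all countable classes of kernels with finite envelope. Set

$$Lt=\max(\ln t,1),\qquad \psi(t)=\frac{t^2}{LLt},\qquad b_n=\sqrt{2n\,LLn},\qquad b_{\mathbf n}=\prod_c b_{n_c}.$$

We write $\mathbf n\to\infty$ for $\min_c n_c\to\infty$, and define

$$\Gamma(h)=\limsup_{\mathbf n\to\infty}\frac{\|S_{\mathbf n}(h)\|}{b_{\mathbf n}},\qquad M(h)=\sup_{\mathbf n}\frac{\|S_{\mathbf n}(h)\|}{b_{\mathbf n}} .$$

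By the Hewitt–Savage law, $\Gamma(h)$ is a.s. constant. We say that $h$ *obeys the LIL* if $\Gamma(h)<\infty$.

Let $\mathbb E_c$ denote integration over the $c$th sample only, and put

$$\lambda(h)=\max_{\pi}\ \mathbb E_{\pi(1)}\sup_{n_{\pi(1)}}\ \cdots\ \mathbb E_{\pi(d)}\sup_{n_{\pi(d)}}\frac{\|S_{\mathbf n}(h)\|}{b_{\mathbf n}},\tag{1.1}$$

where $\pi$ runs through the $d!$ orderings of the samples. For $I\subset\{1,\dots,d\}$, let $\lambda_I(x_I)=\lambda(h(x_I,\cdot))$ be the same quantity with the variables in $I$ held fixed. Thus $\lambda_\emptyset=\lambda(h)$ and $\lambda_{\{1,\dots,d\}}=\|h\|$.

**THEOREM 1.1.** *For any $d\ge1$ and any kernel $h$, the following are equivalent:*

(i) $\Gamma(h)<\infty$;

(ii) $M(h)<\infty$ *a.s.;*

(iii) $\mathbb EM(h)<\infty$;

(iv) $\lambda(h)<\infty$ *and, for each $I$ with at least two elements,*

$$\sup_{\mathbf i\in\mathbb N^I}\lambda_I(X_{\mathbf i})/b_{\mathbf i}<\infty\quad\text{a.s.}\tag{1.2}$$

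*In this case $\Gamma(h)\le C_d\,\lambda(h)$, with $C_d$ depending only on $d$.*

Each step $\mathbb E_c\sup_{n_c}$ in (1.1) produces a norm, the LIL norm of Pisier (1976). So $\lambda(h)<\infty$ is a statement about ordinary sums of i.i.d. vectors, and the theorem of Ledoux and Talagrand (1988) decides it. Condition (1.2) concerns single terms of nonnegative scalar arrays. Lemma 2.4 converts it into a recursive integral test.

For two samples and a real kernel, everything can be computed. For real integrable $h$, let

$$\|h\|_{\rm op}=\sup\Big\{\int h\prod_c f_c(x_c)F_c(dx_c):\ f_c\text{ bounded},\ \int f_c^2\,dF_c\le1\Big\}.$$

For real data, let $K_h$ be the set of functions

$$\mathbf u\mapsto\int_{\{x\le\mathbf u\}}h\prod_c f_c(x_c)F_c(dx_c),$$

with the $f_c$ as before and $\int f_c\,dF_c=0$. A family *clusters at* $K$ if its distance from $K$ tends to $0$ as $\mathbf n\to\infty$, and each point of $K$ is its limit along some sequence $\mathbf n\to\infty$.

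For $d=2$ we write $X,Y$ for the two samples and set

$$s_1(x)=\max\big(1,\|h(x,\cdot)\|_2\big),\qquad s_2(y)=\max\big(1,\|h(\cdot,y)\|_2\big).$$

**THEOREM 1.2.** *Let $d=2$ and let $h$ be real. Then $h$ obeys the LIL if and only if it is degenerate and*

$$\mathbb E\psi(s_1(X))+\mathbb E\psi(s_2(Y))<\infty,\tag{1.3}$$

$$\|h\|_{\rm op}<\infty,\tag{1.4}$$

$$\mathbb E\left[\frac{h^2\,\ln^+\!\big(|h|/(s_1s_2)\big)}{LL(|h|/s_1)\;LL(|h|/s_2)}\right]<\infty.\tag{1.5}$$

*In that case, with probability* 1,

$$\limsup_{n,m\to\infty}\frac{|S_{nm}(h)|}{\sqrt{nm\,LLn\,LLm}}=2\|h\|_{\rm op}.\tag{1.6}$$

*If the data are real and $h$, degenerate or not, satisfies* (1.3)–(1.5), *then $R_{nm}/(b_nb_m)$ a.s. clusters at $K_h$ in the supremum norm.*

For degenerate $h$ we have $R_{nm}(\infty,\infty)=S_{nm}(h)$, so the conditions are then necessary for the process as well. Among conditions on the distribution of $|h|$ alone, the following is the weakest possible.

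**THEOREM 1.3.** *Let $d\ge2$, let the data and $h$ be real, and assume*

$$\mathbb E\big[h^2(L|h|)^{d-1}/(LL|h|)^d\big]<\infty.\tag{1.7}$$

*Then $R_{\mathbf n}/b_{\mathbf n}$ a.s. clusters at $K_h$ in the supremum norm. Conversely, for any distribution of $|h|$ with finite mean that violates* (1.7), *there is a degenerate kernel on $[0,1]^d$, with uniform $F_c$, that has this distribution of $|h|$ and does not obey the LIL.*

The process $R_{\mathbf n}$ is itself a sum $S_{\mathbf n}(H)$ for an $\ell^\infty$-valued kernel $H$. Under either set of assumptions, Theorem 1.1 therefore also gives

$$\mathbb E\sup_{\mathbf n}\sup_{\mathbf u}|R_{\mathbf n}(\mathbf u)|/b_{\mathbf n}<\infty .$$

The main work lies in the sufficiency of (iv). It is natural to condition on all samples but one and to apply an exponential bound to that one. Two problems arise.

1. The largest sample need not be the right choice, since it may contain terms that are too large for a useful exponential bound.
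2. The right choice depends on the data, including the sample whose randomness is to be used.

We show that the relevant sample sizes can be recognized from at most $d$ observations of each sample. Lemma 2.6 shows that such a selection costs only a constant factor in a union bound.

**REMARK.** Our kernels have degree one in each sample. We do not characterize the weaker LIL along $n_1=\dots=n_d$ in Banach spaces. The exact value of $\Gamma(h)$ is obtained only in the situations of Theorems 1.2 and 1.3.

**EXAMPLE 1.1** (Square integrability is not sufficient). Take uniform data and $h(x,y)=\zeta(x+y \bmod 1)$, where $\int\zeta=0$ and $\int\zeta^2<\infty$. The LIL holds along $m=n$. Since $s_1$ and $s_2$ are constant, it holds for unrestricted sizes if and only if $\int\zeta^2L|\zeta|/(LL|\zeta|)^2<\infty$.

**EXAMPLE 1.2** (Square integrability is not necessary). Let $e_k$ be centered functions on $[0,1]$ with disjoint supports of measure $p_k$, on which $|e_k|=p_k^{-1/2}$. Assume $\sum_k1/LL(1/p_k)<\infty$, and put $h(x,y)=\sum_ke_k(x)e_k(y)$. Kernels of this shape also appear in Giné et al. (2001). Here (1.3) holds, $\|h\|_{\rm op}=1$ and $|h|\le s_1s_2$. So (1.6) holds, although $\mathbb Eh^2=\infty$ and the operator is not compact.

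**EXAMPLE 1.3** (Three samples). Let $g=(g_k)$ be any $\ell^\infty$-valued function. With $e=(e_k)$ as above, form the real kernel

$$h(x,y,z)=\sum_kg_k(x)e_k(y)e_k(z).$$

Then $|S_{nml}(h)|\le\|S_n(g)\|_\infty\|S_m(e)\|_{\ell^2}\|S_l(e)\|_{\ell^2}$, and $e$ obeys the LIL in $\ell^2$ by Lemma 2.1. On the other hand, two applications of the scalar LIL give $\mathbb EM(g)\le\lambda(h)$. Hence $h$ obeys the LIL if and only if $g$ does. For $d=3$, the problem for real kernels thus contains the one-sample problem in every separable Banach space. This explains why vector-valued laws enter Theorem 1.1 even when $h$ is real.

**EXAMPLE 1.4** (The Wilcoxon statistic). Let $h(x,y)=1_{\{x\le y\}}$, with $F_1=F_2$ continuous. After a reduction to uniform data, the operator of $h$ compressed to centered functions has Fourier multipliers of modulus $1/(2\pi|k|)$, $k\ne0$. Therefore, a.s.,

$$\limsup_{n,m\to\infty}|R_{nm}(\infty,\infty)|\big/\sqrt{nm\,LLn\,LLm}=1/\pi .$$

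## 2. Proofs

The letter $C$ denotes constants, and $\asymp$ denotes equality up to constant factors. Inequalities for separable spaces carry over to $\ell^\infty$ by taking finitely many coordinates and passing to the limit. We often use

$$\#\{i:\ t\le b_i<2t\}\asymp\psi(t),\qquad t\ge1.\tag{2.1}$$

Summation over dyadic ranges gives, for $t\ge1$,

$$\sum_i\min(t/b_i,1)^4\le C\psi(t),\qquad \sum_{i:\,b_i<t}t/b_i\le C\psi(t).\tag{2.2}$$

For a one-sample kernel $g=(g_r)$, put $\Lambda(g)=\mathbb EM(g)$ and $\sigma(g)=\sup_r(\mathbb Eg_r^2)^{1/2}$. If $g$ is integrable, $\sigma(g)$ is also the supremum of $\|\mathbb Efg\|$ over bounded real $f$ with $\mathbb Ef^2\le1$. The first lemma collects known results.

**LEMMA 2.1.** (a) *$M(g)<\infty$ a.s. if and only if $\mathbb E\psi(\|g\|)<\infty$, $\mathbb Eg=0$, $\sigma(g)<\infty$ and $S_n(g)/b_n$ is bounded in probability. Then $\sigma(g)\le\Gamma(g)\le\Lambda(g)<\infty$.*

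(b) *If in addition $S_n(g)/b_n\to0$ in probability, then $\Gamma(g)=\sigma(g)$, and $S_n(g)/b_n$ a.s. clusters at $\{\mathbb Efg:\mathbb Ef^2\le1\}$.*

(c) *Let $g$ be centered, with values in a separable Hilbert space. If $\mathbb E\psi(\|g\|)<\infty$, then $\mathbb E\|S_n(g)\|=o(b_n)$. Moreover, $\Lambda(g)\le C(\mathbb E\|g\|^2)^{1/2}$.*

PROOF. The equivalence in (a) and part (b) are Theorems 8.6 and 8.11 of Ledoux and Talagrand (1991). By their Corollary 6.12, an a.s. finite $M(g)$ is integrable as soon as $\sup_i\|g(X_i)\|/b_i$ is, and this follows from (2.2). The scalar LIL gives $\sigma\le\Gamma$.

Part (c) goes back to Goodman, Kuelbs and Zinn (1981) and Pisier (1976). By truncation and dominated convergence,

$$\mathbb E\|S_n(g)\|\le\big(n\mathbb E[\|g\|^2;\|g\|\le b_n]\big)^{1/2}+2n\mathbb E[\|g\|;\|g\|>b_n]=o(b_n).$$

Hence $\Lambda$ is finite on the Banach space of centered square integrable $g$. It is a supremum of continuous seminorms, so it is bounded by the Banach–Steinhaus theorem. □

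For $1<\rho\le2$ and $k\ge1$, set $n(k)=\lceil\rho^{k-1}\rceil$ and $\beta_k=b_{n(k)}$. For multiindices, $n(\mathbf k)$ is taken coordinatewise and $\beta_{\mathbf k}=\prod_c\beta_{k_c}$.

**LEMMA 2.2.** (a) *If $\sup_{k\ge0}\|S_{2^k}(g)\|/b_{2^k}<\infty$ a.s., then $M(g)<\infty$ a.s.*

(b) *If $\Lambda(g)<\infty$, then a.s.*

$$\limsup_k\ \max_{n(k)\le n\le n(k+1)}\|S_n(g)-S_{n(k)}(g)\|/\beta_k\le5\sqrt{\rho-1}\,\Lambda(g).$$

PROOF. (a) The increments $S_{2^{k+1}}-S_{2^k}$ are independent. So $\sum_k\mathbb P(\|S_{2^k}\|>Cb_{2^k})<\infty$ for some $C$. Now use Montgomery-Smith's (1993) inequality for i.i.d. sums,

$$\mathbb P\Big(\max_{m\le n}\|S_m\|>t\Big)\le9\,\mathbb P(\|S_n\|>t/30).$$

(b) We may assume $\Lambda=\Lambda(g)>0$. Let $r_k=n(k+1)-n(k)$. We have $\limsup_r\|S_{2r}-S_r\|/b_r<3\Lambda$. The indices $k$ split into finitely many progressions along which the intervals $(r_k,2r_k]$ are eventually disjoint. By Borel–Cantelli, the probabilities $\mathbb P(\|S_{r_k}\|>3\Lambda b_{r_k})$ are summable over large $k$. Ottaviani's and Markov's inequalities give

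$$\mathbb P\Big(\max_{m\le r}\|S_m\|>5\Lambda b_r\Big)\le2\,\mathbb P(\|S_r\|>3\Lambda b_r).$$

The claim follows, since $b_{r_k}/\beta_k\to\sqrt{\rho-1}$. □

The next two lemmas concern (1.2). For a $[0,\infty]$-valued function $\xi$ of the variables in $I$, write $\xi^*=\sup_{\mathbf i}\xi(X_{\mathbf i})/b_{\mathbf i}$.

**LEMMA 2.3.** *The following are equivalent:*

(a) $\limsup_{\mathbf i\to\infty}\xi(X_{\mathbf i})/b_{\mathbf i}<\infty$ *a.s.;*

(b) $\xi^*<\infty$ *a.s.;*

(c) $\sum_{\mathbf i}[\xi(X_{\mathbf i})/b_{\mathbf i}]^4<\infty$ *a.s.*

*For $|I|=1$, they are equivalent to $\mathbb E\psi(\xi)<\infty$.*

PROOF. Deleting the first $n_0$ members of each sample preserves the joint law, and $b_{i+n_0}\le C(n_0)b_i$. Hence (a) implies (b). Clearly (c) implies (a).

Let $|I|=1$. Then (b) implies $\mathbb E\psi(\xi)<\infty$ by Borel–Cantelli and (2.1). This in turn implies (c) by (2.2).

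For general $I$, suppose that for some $J\subsetneq I$,

$$\sup_{\mathbf i_{I\setminus J}}\sum_{\mathbf i_J}[\xi(X_{\mathbf i})/b_{\mathbf i}]^4<\infty\quad\text{a.s.}$$

Take $c\in I\setminus J$ and condition on all samples except the $c$th. By the one-dimensional case, we may replace the outer supremum over $i_c$ by a sum. Moving this sum inside the remaining suprema can only decrease the expression. So the property passes from $J$ to $J\cup\{c\}$. Starting from $J=\emptyset$, we obtain (b) $\Rightarrow$ (c). □

We now define a number $[\xi]$ by recursion on $|I|$. If $I=\emptyset$, let $[\xi]=\xi$. Otherwise put $\xi_J(x_J)=[\xi(x_J,\cdot)]$ for $\emptyset\ne J\subset I$. For $\mathbf i\in\mathbb N^J$ and $s>0$, let $D_{\mathbf i}(s)$ be the event

$$\xi_J(X_{\mathbf i})\ge sb_{\mathbf i},\qquad \xi_{J'}(X_{\mathbf i_{J'}})<sb_{\mathbf i_{J'}}\quad\text{for all }\emptyset\ne J'\subsetneq J .$$

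Set

$$\Psi(s)=\sum_{\emptyset\ne J\subset I}\ \sum_{\mathbf i\in\mathbb N^J}\mathbb P(D_{\mathbf i}(s)),\qquad [\xi]=\sup\{s>0:\Psi(s)>1\},$$

with $\sup\emptyset=0$. The terms of $\Psi$ are left-continuous in $s$. So rational $s$ suffice, and the $\xi_J$ are measurable. The construction follows the pattern of Latała and Zinn (2000).

**LEMMA 2.4.** *$\xi^*<\infty$ a.s. if and only if $[\xi]<\infty$.*

PROOF. If $[\xi]<\infty$, then $\Psi(s)\le1$ for some $s$, and only finitely many $D_{\mathbf i}(s)$ occur. Once all indices are large, induction on $|J|$ gives $\xi_J(X_{\mathbf i})<sb_{\mathbf i}$ for every $J$. Take $J=I$ and apply Lemma 2.3.

For the converse, we show by induction on $r=|I|$ that $\mathbb P(\xi^*\ge[\xi])\ge\gamma_r$, where $\gamma_0=1$ and $\gamma_r=\gamma_{r-1}/(1+4^r)$.

Let $\Psi(s)>1$. For some $J$ and some finite set of $\mathbf i\in\mathbb N^J$, the number $\nu$ of events $D_{\mathbf i}(s)$ that occur has mean $\mu>2^{-r}$. Let $\emptyset\neq J'\subsetneq J$. On $D_{\mathbf i}(s)$ we have $sb_{\mathbf i_{J'}}>[\xi(X_{\mathbf i_{J'}},\cdot)]$. Given $X_{\mathbf i}$, the probabilities of those $D_{\mathbf j}(s)$ with $\mathbf j$ equal to $\mathbf i$ exactly on $J'$ therefore add up to at most 1. It follows that $\mathbb E\nu^2\le\mu^2+2^r\mu$, and so $\mathbb P(\nu>0)\ge1/(1+4^r)$.

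On $\{\nu>0\}$, condition on the samples in $J$ and apply the induction hypothesis to one section $\xi(X_{\mathbf i},\cdot)$ for which $D_{\mathbf i}(s)$ occurs. This gives $\mathbb P(\xi^*\ge s)\ge\gamma_r$. Let $s$ approach $[\xi]$. □

We come to the selection argument. For a one-sample kernel with $\Lambda(g)<\infty$, and for $p\ge1$ and $\tau>0$, put

$$\Delta(g,n)=\Lambda(g)\big(b_n+\sqrt{np}\big)+p\tau .$$

**LEMMA 2.5.** *For every $D\subset\{1,\dots,n\}$,*

$$\mathbb P\Big(\max_{i\in D}\|g(X_i)\|\le\tau,\ \Big\|\sum_{i\in D}g(X_i)\Big\|>8\Delta(g,n)\Big)\le e^{-p}.$$

PROOF. Let $m=|D|$, $q=\mathbb P(\|g\|>\tau)$ and $\sigma=\sigma(g)\le\Lambda(g)$. If $mq\ge p$, the first condition alone has probability at most $e^{-p}$.

Otherwise put $g'=g1_{\{\|g\|\le\tau\}}$. Since $\mathbb Eg=0$, Cauchy–Schwarz gives $m\|\mathbb Eg'\|\le m\sigma\sqrt q\le\sigma\sqrt{mp}$. Let $V=\|\sum_{i\in D}(g'(X_i)-\mathbb Eg')\|$. By symmetrization and contraction,

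$$\mathbb EV\le4\mathbb E\|S_m(g)\|\le4b_n\Lambda(g).$$

The summands in $V$ are bounded by $2\tau$. By Talagrand's inequality in the form of Bousquet (2002), with probability at least $1-e^{-p}$,

$$V\le\mathbb EV+\sqrt{2p(m\sigma^2+4\tau\mathbb EV)}+2p\tau/3\le2\mathbb EV+\sigma\sqrt{2mp}+3p\tau .$$

These bounds together prove the lemma. □

**LEMMA 2.6.** *Let $(g_s,n_s)$, $s\in\mathcal S$, be a countable family with $\Lambda(g_s)<\infty$. For each $W\subset\mathbb N$ with $|W|\le d$, let $\mathcal R_W\subset\mathcal S$ be a random set determined by $(X_i)_{i\in W}$. Put $\mathcal R=\bigcup_W\mathcal R_W$, and let $p\ge d$. Consider the event that $|\mathcal R|\le N$ and that some $s\in\mathcal R$ satisfies*

$$\max_{i\le n_s}\|g_s(X_i)\|\le\tau,\qquad\|S_{n_s}(g_s)\|>17\Delta(g_s,n_s).$$

*This event has probability at most $2^{d+1}Ne^{-p}$.*

PROOF. Form a set $A\subset\mathbb N$ by independent fair coin tosses. Fix a sample in the event, together with a suitable $s$ and a $W$ such that $s\in\mathcal R_W$. The sum of $g_s(X_i)$ over $i\le n_s$, $i\notin W$, has norm larger than $16\Delta(g_s,n_s)$.

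The coins outside $W$ split this sum into two exchangeable parts. With probability at least $1/2$, the part outside $A$ thus has norm larger than $8\Delta(g_s,n_s)$. Independently, $W\subset A$ with probability at least $2^{-d}$.

So, with coin probability at least $2^{-d-1}$, the following holds. The set $\bigcup_{W\subset A}\mathcal R_W$ has at most $N$ elements, and for one of them the event of Lemma 2.5 occurs with $D=\{1,\dots,n_s\}\setminus A$. Given $A$ and $(X_i)_{i\in A}$, this has probability at most $Ne^{-p}$. Fubini's theorem completes the proof. □

**NOTE 2.1.** The argument combines the idea of sample compression [Littlestone and Warmuth (1986)] with random halving, as used for decoupling by Bourgain and Tzafriri (1987). The bound involves only the realized size of $\mathcal R$. Its expected size may be infinite.

To carry out an induction on $d$, we have to treat countable families of kernels $h_t$. Let $\lambda_{t,I}$ be the function $\lambda_I$ of $h_t$, and put

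$$Z_{t\mathbf k}=\frac{\|S_{n(\mathbf k)}(h_t)\|}{\beta_{\mathbf k}},\qquad \eta^I_{t\mathbf k}=\max_{\mathbf i\le n(\mathbf k_I)}\frac{\lambda_{t,I}(X_{\mathbf i})}{\beta_{\mathbf k_I}},\qquad \eta_{t\mathbf k}=\max_I\eta^I_{t\mathbf k}.$$

The empty set is included, with $\eta^\emptyset_{t\mathbf k}=\lambda(h_t)$. When a coordinate $c$ is fixed, a prime on a multiindex indicates that this coordinate has been deleted.

Let $\Lambda_c$ be the norm $\Lambda$ for the $c$th sample. Suppose $\Lambda_c(h(x',\cdot))<\infty$ for a.e. $x'$. Then $h^{(c)}:x'\mapsto h(x',\cdot)$ is a kernel in $d-1$ variables, with values in the space normed by $\Lambda_c$.

This kernel again fits our framework. Indeed, for a random sequence $(\zeta_r)$, the norm $\mathbb E\sup_r|\zeta_r|$ is the supremum of the countably many linear forms $\sum_j\pm\mathbb E[\zeta_{r_j};A_j]$. Here the $A_j$ are finitely many disjoint sets from a countable generating algebra. So the new space embeds isometrically in $\ell^\infty$, and measurability in $x'$ follows from Fubini's theorem.

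For $c\notin I$, the function $\lambda_I$ of $h^{(c)}$ is at most that of $h$. For a kernel of no variables we put $\Gamma(h)=\|h\|$.

**LEMMA 2.7.** *Assume that for every $I\subset\{1,\dots,d\}$,*

$$\sum_t\sum_{\mathbf i\in\mathbb N^I}[\lambda_{t,I}(X_{\mathbf i})/b_{\mathbf i}]^4<\infty\quad\text{a.s.}\tag{2.3}$$

*Then for each $0<\kappa<1$ there is an a.s. finite random variable $C^*$ such that*

$$Z_{t\mathbf k}\le C^*\eta_{t\mathbf k}^{\kappa}\quad\text{for all }t,\mathbf k.\tag{2.4}$$

*For a single kernel $h$ and $d\ge1$, we also have a.s.*

$$\limsup_{\mathbf k\to\infty}Z_{\mathbf k}\le17\big(1+\sqrt{3d}\big)\max_c\Gamma(h^{(c)}).\tag{2.5}$$

PROOF. The value of $C^*$ may change from line to line. Kernels with $\lambda(h_t)=0$ vanish a.e. and may be discarded, so $\eta_{t\mathbf k}>0$. We have

$$\sum_{k:\,n(k)\ge i}\beta_k^{-4}\le C_\rho b_i^{-4}.\tag{2.6}$$

Together with (2.3), this gives

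$$\sum_I\sum_t\sum_{\mathbf k_I}(\eta^I_{t\mathbf k})^4<\infty\quad\text{a.s.}\tag{2.7}$$

In particular, the $\eta_{t\mathbf k}$ are bounded. For $d=0$ we have $Z_t=\eta_t$, and (2.4) follows.

Now let $d\ge1$, assume (2.4) for $d-1$ samples, and fix $\kappa<\kappa_1<\kappa_2<1$. We drop the subscripts $t,\mathbf k$ where possible. For each $c$, define

$$g^c(x)=\beta_{\mathbf k}^{-1}\sum_{\mathbf i'\le n(\mathbf k')}h_t(X_{\mathbf i'},x),\qquad \theta^c=\beta_{k_c}\Lambda_c(g^c),\qquad m^c=\max_{i\le n(k_c)}\|g^c(X_i^c)\|.$$

Then $Z=\|S_{n(k_c)}(g^c)\|$, and $g^c$ does not depend on the $c$th sample.

*Step 1: two uses of the induction hypothesis.* First apply it to the family $h_t^{(c)}$. Next condition on the $c$th sample and apply it to the family $h_t(\cdot,X_i^c)/\beta_k$, indexed by $(t,k,i)$ with $i\le n(k)$. The second family satisfies (2.3) by (2.6). We obtain

$$\theta^c\le C^*\eta^{\kappa_2},\qquad m^c\le C^*\Big(\max_{I\ni c}\eta^I\Big)^{\kappa_2}.\tag{2.8}$$

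*Step 2: ranking the indices.* Put

$$\delta^c=\max\Big(\max_{I\ni c}\eta^I,\ \eta/k_c\Big),\qquad\delta=\min_c\delta^c,$$

so that $0<\delta\le\eta$. By (2.7), $\sum_{t,k_c}\sup_{\mathbf k'}(\delta^c)^4<\infty$ for each $c$. Consequently

$$\sum_{t,\mathbf k}\delta^{4d}\le\sum_{t,\mathbf k}\prod_c(\delta^c)^4\le\prod_c\ \sum_{t,k_c}\sup_{\mathbf k'}(\delta^c)^4<\infty .$$

For integers $a\ge1$, let $\mathcal R(a)=\{(t,\mathbf k):\delta>e^{-a}\}$. Almost surely these sets are finite, and $|\mathcal R(a)|\le e^{5da}$ for all large $a$.

*Step 3: selection.* Membership in $\mathcal R(a)$ consists of $d$ inequalities, one for each of $\delta^1,\dots,\delta^d$. Each of them states that some single term $\lambda_{t,I}(X_{\mathbf i})$ exceeds a nonrandom level. Together these $d$ terms involve at most $d$ members of any one sample.

Fix $c$ and condition on the other samples. Let $\mathcal R_W$ consist of those $(t,\mathbf k)$ for which such terms can be found using, from the $c$th sample, only indices in $W$. Then $\mathcal R(a)=\bigcup_{|W|\le d}\mathcal R_W$. Apply Lemma 2.6 to the family $(g^c_{t\mathbf k},n(k_c))$ with

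$$N=e^{5da},\qquad p=6da,\qquad \tau=e^{-\kappa_1a}.$$

The resulting probabilities $2^{d+1}e^{-da}$ are summable in $a$. Hence a.s., for all large $a$, all $c$ and all $(t,\mathbf k)\in\mathcal R(a)$ with $m^c\le e^{-\kappa_1a}$,

$$Z\le17\Big\{\theta^c\Big(1+\sqrt{3da/LLn(k_c)}\Big)+6da\,e^{-\kappa_1a}\Big\}.\tag{2.9}$$

*Step 4: choosing the sample.* Given $(t,\mathbf k)$, choose $c$ with $\delta^c=\delta$, and the integer $a$ with $e^{-a}<\delta\le e^{1-a}$. By Step 2, $a$ is large apart from finitely many $(t,\mathbf k)$. Then (2.8) gives $m^c\le C^*\delta^{\kappa_2}\le e^{-\kappa_1a}$, so (2.9) applies. Since $\delta\ge\eta/k_c$, we also have

$$a\le1+\ln k_c+\ln(1/\eta).\tag{2.10}$$

The ratio $\ln k/LLn(k)$ tends to 1, and the $\eta$'s are bounded. Therefore

$$Z\le C^*\Big(\eta^{\kappa_2}\sqrt{L(1/\eta)}+\delta^\kappa\Big)\le C^*\eta^\kappa .$$

The finitely many exceptions are absorbed in $C^*$. This proves (2.4).

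For a single kernel, $\eta\ge\lambda(h)>0$. As $\mathbf k\to\infty$ we have $a\to\infty$, and (2.10) gives $\limsup a/LLn(k_c)\le1$. Also $\limsup\theta^c\le\Gamma(h^{(c)})$ for each $c$. So (2.5) follows from (2.9). □

PROOF OF THEOREM 1.1. Conditioning on all samples but the $c$th produces the one-sample kernel

$$G_c(x)=\big(S_{\mathbf n'}(h(\cdot,x))/b_{\mathbf n'}\big)_{\mathbf n'},$$

for which $M(G_c)=M(h)$. We also use $G_c$ with $\mathbf n'$ restricted to a subset $\mathcal N$.

(i) $\Rightarrow$ (ii). Suppose that the supremum defining $M(h)$ is finite when restricted to $n_c\ge n_0$ and $\mathbf n'\in\mathcal N$. Taking differences shows that $\|G_c(X_i^c)\|<\infty$ for all $i>n_0$. Given the other samples, these events are i.i.d. So, up to a null set, $\|G_c(X_i^c)\|<\infty$ for $i\le n_0$ as well, and the restriction $n_c\ge n_0$ may be dropped. Do this for $c=1,\dots,d$ in turn, and take the union over $n_0$.

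(ii) $\Rightarrow$ (iii). For a given sample there is a $\gamma>0$ such that $\mathbb P(M(g)\ge\gamma\Lambda(g))\ge\gamma$ whenever $\Lambda(g)<\infty$. Otherwise we could find $g_j$ with $\Lambda(g_j)=2^j$ and $\mathbb P(M(g_j)\ge1)<2^{-j}$. The combined kernel $(g_j)_j$ would then contradict Lemma 2.1(a).

Now use induction on $d$. Given the $c$th sample, $M(h)$ is the maximal function of an $\ell^\infty$-valued kernel in $d-1$ variables. Hence $\mathbb E[M(h)\mid X^c]<\infty$ a.s. Choose $A\in\sigma(X^c)$ with $\mathbb P(A)>1-\gamma/2$ on which this conditional expectation is bounded. Applying the first observation to $G_c$ gives

$$\tfrac12\gamma^2\,\mathbb EM(h)\le\mathbb E[M(h);A]<\infty .$$

(iii) $\Rightarrow$ (i) is trivial.

(ii) $\Rightarrow$ (iv). By Lemma 2.1(a), $\Lambda_c(G_c)<\infty$ a.s. So $h^{(c)}$ is defined, and $M(h^{(c)})\le\Lambda_c(G_c)<\infty$ a.s. Repeat this for the coordinates outside $I$, in any order. The result is a kernel in the variables $I$ that satisfies (ii). Its norm is the corresponding iterated expression in the definition of $\lambda_I$. Each of its terms is an alternating sum of at most $2^{|I|}$ partial sums with no larger indices. This proves (1.2), and $I=\emptyset$ gives $\lambda(h)<\infty$.

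(iv) $\Rightarrow$ (ii). For $|I|=1$, condition (1.2) follows from $\lambda(h)<\infty$ by taking differences in the outermost sum of (1.1). By Lemma 2.3, the single kernel $h$ thus satisfies (2.3). Lemma 2.7 with $\rho=2$ gives $\sup_{\mathbf k}Z_{\mathbf k}<\infty$. Apply Lemma 2.2(a) to the suitably restricted $G_c$, for $c=1,\dots,d$ in turn. Each application removes the restriction to powers of 2 in one coordinate.

Finally, assume (i)–(iv). Pass from $n(\mathbf k)$ to $\mathbf n$ one coordinate at a time. Lemma 2.2(b) gives

$$\Gamma(h)\le\limsup_{\mathbf k\to\infty}Z_{\mathbf k}+5\sqrt{\rho-1}\sum_c\Lambda_c(G_c).$$

Let $\rho\downarrow1$ along a sequence. By (2.5),

$$\Gamma(h)\le17\big(1+\sqrt{3d}\big)\max_c\Gamma(h^{(c)}).\tag{2.11}$$

Iteration yields $\Gamma(h)\le C_d\lambda(h)$. □

We turn to the process $R_{\mathbf n}$. Attach an independent random sign $\varepsilon_i^c$ to each observation. For real integrable $h$, the kernel $\tilde h=\varepsilon^1\cdots\varepsilon^dh$ is degenerate, and $\|\tilde h\|_{\rm op}=\|h\|_{\rm op}$.

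Call $h_0$ *factored* if $h_0(x)=Q(e_1(x_1),\dots,e_d(x_d))$, where $Q$ is a bounded multilinear form on a separable Hilbert space, $\mathbb E\psi(\|e_c\|)<\infty$ and $\sigma(e_c)<\infty$. By Lemma 2.1, $\tilde h_0$ then obeys the LIL.

**LEMMA 2.8.** *Let the data be real, and let $h$ be real and integrable.*

(a) *Almost surely, $\limsup_{\mathbf n\to\infty}\sup_{\mathbf u}|R_{\mathbf n}(\mathbf u)|/b_{\mathbf n}\le4^d\,\Gamma(\tilde h)$.*

(b) *Suppose that $\Gamma(\tilde h-\tilde h_0)+\|h-h_0\|_{\rm op}$ can be made arbitrarily small with factored $h_0$. Then $R_{\mathbf n}/b_{\mathbf n}$ a.s. clusters at $K_h$.*

PROOF. By right-continuity it suffices to consider rational $\mathbf u$. For a function $g$ of the $c$th variable, let

$$D_cg(x)=\Big(g(x)1_{\{x\le u\}}-\int_{(-\infty,u]}g\,dF_c\Big)_{u\in\mathbb Q}.$$

Put $H_c=\varepsilon^{c+1}\cdots\varepsilon^dD_1\cdots D_ch$. Then $H_0=\tilde h$ and $R_{\mathbf n}=S_{\mathbf n}(H_d)$.

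(a) Suppose $\Gamma(H_{c-1})<\infty$. Symmetrize in the $c$th sample. Then, given that sample, apply Lévy's inequality to the terms arranged in increasing order of the $X_i^c$. This gives, first for finitely many $\mathbf n$ and then by monotone convergence,

$$\mathbb E_c\sup_{\min\mathbf n\ge n_0}\frac{\|S_{\mathbf n}(H_c)\|}{b_{\mathbf n}}\le4\,\mathbb E_c\sup_{\min\mathbf n\ge n_0}\frac{\|S_{\mathbf n}(H_{c-1})\|}{b_{\mathbf n}} .$$

By Theorem 1.1 and dominated convergence, the right-hand side tends to $4\Gamma(H_{c-1})$ as $n_0\to\infty$. Hence $\Gamma(H_c)\le4\Gamma(H_{c-1})$, and (a) follows.

(b) The process belonging to a factored $h_0$ is

$$Q\big(S_{n_1}(D_1e_1)(u_1),\dots,S_{n_d}(D_de_d)(u_d)\big).$$

We have $\|D_ce_c\|\le\|e_c\|+\mathbb E\|e_c\|$ and $\sigma(D_ce_c)\le\sigma(e_c)$. As in (a), and by Lemma 2.1(c),

$$\mathbb E\|S_n(D_ce_c)\|\le4\mathbb E\|S_n(\varepsilon e_c)\|=o(b_n).$$

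By Lemma 2.1(b), $S_n(D_ce_c)/b_n$ therefore clusters at the set of functions $u\mapsto\int_{(-\infty,u]}e_cf\,dF_c$ with $\int f\,dF_c=0$ and $\int f^2dF_c\le1$. Bounded $f$ give a dense subset.

The $n_c$ may be chosen separately, and $Q$ is uniformly continuous on bounded sets. So the assertion holds for $h_0$. By (a), the normalized processes of $h$ and $h_0$ differ asymptotically by at most $4^d\Gamma(\tilde h-\tilde h_0)$. The Hausdorff distance between $K_h$ and $K_{h_0}$ is at most $\|h-h_0\|_{\rm op}$. This proves (b). □

PROOF OF THEOREM 1.2. For real $g$, $\Lambda(g)$ is finite exactly when $g$ is centered and square integrable, and then $\Lambda(g)\asymp\|g\|_2$. Thus $\lambda(h)<\infty$ means that $x\mapsto h(x,\cdot)$ and $y\mapsto h(\cdot,y)$ obey the LIL in the respective Hilbert spaces of centered functions. For both maps, $\sigma$ equals $\|h\|_{\rm op}$. By Lemma 2.1, $\lambda(h)<\infty$ is therefore equivalent to degeneracy together with (1.3) and (1.4).

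We next show that, under (1.3), condition (1.5) is equivalent to

$$\sup_{i,j}|h(X_i,Y_j)|/(b_ib_j)<\infty\quad\text{a.s.}\tag{2.12}$$

Let

$$N(x,y)=\#\{(i,j):\ b_i\ge s_1(x),\ b_j\ge s_2(y),\ b_ib_j<|h(x,y)|\}.$$

Let $A_{ij}$ be the event that $(i,j)$ is counted in $N(X_i,Y_j)$. Then $\sum_{i,j}\mathbb P(A_{ij})=\mathbb EN$.

By (1.3), a.s. $s_1(X_i)\le b_i$ and $s_2(Y_j)\le b_j$ for large $i$ and $j$. If $\mathbb EN<\infty$, it follows that $|h(X_i,Y_j)|\le b_ib_j$ when both indices are large. Lemma 2.3 then gives (2.12).

Conversely, since $b_j^2\ge j$,

$$\sum_j\mathbb P(A_{ij}\mid X_i)\le1_{\{s_1(X_i)\le b_i\}}\,s_1^2(X_i)/b_i^2\le1,$$

and likewise with the samples interchanged. So every finite sum $\nu$ of distinct indicators $1_{A_{ij}}$ has $\operatorname{Var}\nu\le3\mathbb E\nu$. If $\mathbb EN=\infty$, Chebyshev's inequality shows that infinitely many $A_{ij}$ occur a.s. By Lemma 2.3(c), this rules out (2.12).

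It remains to compare $N$ with the integrand $w$ of (1.5). Put $r=|h|/(s_1s_2)$. If $r<4$, both $N$ and $w$ are at most $C\psi(s_1)\psi(s_2)$, which is integrable.

If $r\ge4$, let $z=\lfloor\log_2r\rfloor$. Group the pairs $(i,j)$ according to $2^ks_1\le b_i<2^{k+1}s_1$ and $2^ls_2\le b_j<2^{l+1}s_2$. The groups with $k+l=z-2$ are counted in full, so (2.1) gives $w\le CN$. Only groups with $k+l\le z$ contribute to $N$. Since $\psi(2t)\ge2\psi(t)$, this yields

$$N\le Ch^2\sum_{k=0}^z\frac1{LL(2^ks_1)\,LL(2^{z-k}s_2)} .$$

For $s\ge1$ and $0\le k\le z$,

$$\frac{LL(rs)}{LL(2^ks)}\le C\Big(1+\ln\frac{z+1}{k+1}\Big).$$

The squares of these bounds add up to $O(z)$. Cauchy–Schwarz now gives $N\le Cw$. So (1.5) is equivalent to $\mathbb EN<\infty$, and the criterion follows from Theorem 1.1.

Now assume only (1.3)–(1.5). By what has been proved, $\tilde h$ obeys the LIL. Let $T:\mathcal L_2(F_2)\to\mathcal L_2(F_1)$ be the bounded operator defined by $h$. For bounded $f$ and $g$,

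$$\int f(x)h(x,\cdot)F_1(dx)=T^*f,\qquad\int g(y)h(\cdot,y)F_2(dy)=Tg .$$

For $\alpha>0$, put $\chi(s)=s^{-1}1_{\{s>\alpha^2\}}$ and

$$h_0(x,y)=\big\langle h(x,\cdot),\ \chi(T^*T)\,T^*h(\cdot,y)\big\rangle .$$

This kernel is factored, by (1.3) and (1.4). Its operator is $T\,1_{(\alpha^2,\infty)}(T^*T)$, so $\|h-h_0\|_{\rm op}\le\alpha$.

The kernel $\tilde h-\tilde h_0$ obeys the LIL, so (2.11) applies to it. In the terms on the right of (2.11), replace the norm $\Lambda_c$ by the equivalent $\mathcal L_2$ norm. Lemma 2.1(b) and (c) then give

$$\Gamma(\tilde h-\tilde h_0)\le C\|h-h_0\|_{\rm op}\le C\alpha,$$

with $C$ independent of $\alpha$. Lemma 2.8(b) proves the clustering assertion.

For (1.6) we may take the data to be real, because the sample spaces are standard Borel. Evaluate the process at $\mathbf u=(\infty,\infty)$. For degenerate $h$, centering the $f_c$ does not change the integrals that define $\|h\|_{\rm op}$. Hence $\Gamma(h)=\|h\|_{\rm op}$, which is (1.6). □

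PROOF OF THEOREM 1.3. We first show that, for large $t$,

$$\#\{\mathbf i\in\mathbb N^d:\ b_{\mathbf i}<t\}\asymp t^2(Lt)^{d-1}/(LLt)^d .\tag{2.13}$$

All $\mathbf i$ with $\prod i_c\le t^2/(C(LLt)^d)$ are counted. The number of $\mathbf i$ with $\prod i_c\le v$ is of order $v(Lv)^{d-1}$. This gives the lower bound.

For the upper bound, we may assume that $i_d$ is the largest index. At most $t$ such tuples have $i_d\le t^{1/d}$. The others satisfy

$$i_d\le Ct^2\Big/\Big(LLt\prod_{c<d}b_{i_c}^2\Big).$$

Since $\sum_{i\le t^2}b_i^{-2}\le CLt/LLt$, the upper bound follows.

Assume (1.7). Then $h\in\mathcal L_2$. Repeated use of Lemma 2.1(c) shows that the functions $\lambda_I$ of $\tilde h$ satisfy

$$\lambda_I^2(x_I)\le C\int h^2(x)\prod_{c\notin I}F_c(dx_c).$$

In particular $\lambda(\tilde h)\le C\|h\|_2$. The function

$$\Phi(v)=\int_0^v\max_{s\le t}\frac{(Ls)^{d-1}}{(LLs)^d}\,dt$$

is convex and of order $v(Lv)^{d-1}/(LLv)^d$. By (2.13) and Jensen's inequality, for each nonempty $I$,

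$$\sum_{\mathbf i\in\mathbb N^I}\mathbb P(\lambda_I>b_{\mathbf i})\le C\big(1+\mathbb E\Phi(\lambda_I^2)\big)\le C\big(1+\mathbb E\Phi(h^2)\big)<\infty .$$

So $\tilde h$ obeys the LIL, by Theorem 1.1.

Finite sums $h_0$ of products of bounded functions are factored, and they are dense in $\mathcal L_2$. The preceding argument applies to $h-h_0$. With the last assertion of Theorem 1.1, it gives

$$\Gamma(\tilde h-\tilde h_0)+\|h-h_0\|_{\rm op}\le C\|h-h_0\|_2 .$$

Lemma 2.8(b) now yields the clustering.

For the converse, choose a centered $\zeta$ on $[0,1)$ such that $|\zeta|$ has the given distribution. The kernel $h(x)=\zeta(x_1+\dots+x_d\bmod1)$ is degenerate. Its terms $h(X_{\mathbf i})$ are pairwise independent, each with the law of $\zeta$. If (1.7) fails, then (2.13) gives

$$\sum_{\mathbf i}\mathbb P(|h(X_{\mathbf i})|>Cb_{\mathbf i})=\infty\quad\text{for every }C.$$

By the Borel–Cantelli lemma for pairwise independent events, (1.2) fails for $I=\{1,\dots,d\}$. □
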